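# A Phase Transition in the Number of Benders Cuts for Stochastic Multiple Resource Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keller and Bayraksan observed that their stochastic multiple resource constrained scheduling problem is hard for the L-shaped method when the resource density is close to 1, and easier on either side. We prove such a transition for the smallest number of optimality cuts that certifies a given tolerance. The setting has $J$ independent jobs of finitely many types, at least one of which has an uncertain processing time and uses every resource. Capacities are constant, the objective is the expected expansion cost, and both the horizon $T$ and the ratio $J/T$ are large. There is a critical density within $O(1/T)$ of 1. Away from it, one cut suffices. In a window of width of order $\sqrt{T/J}$ around it, $T^{\Theta(J)}$ cuts are needed for every fixed relative tolerance below 100%. At the critical density the integer optimum exceeds the linear programming bound by a factor of order $\sqrt T$. We also show that on every instance of the model, $N$ cuts improve that bound by $O(\sqrt{\ln N})$, with a constant that does not depend on the number of jobs or scenarios.

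**Keywords:** stochastic integer programming, stochastic scheduling, Benders decomposition, phase transition

## 1 Introduction

In the stochastic multiple resource constrained scheduling problem (SMRCSP) of Keller and Bayraksan (2010), start times are fixed before processing times are known, and resource consumption above capacity is penalized. Keller and Bayraksan solve a time-indexed formulation by the single-cut L-shaped method. They report that solution times follow an easy-hard-easy pattern in the *resource density*, the ratio of total demand to total capacity, with a peak near 1. They also report that warm-starting from the linear programming (LP) relaxation helps considerably.

We ask whether the peak belongs to one implementation or to the decomposition itself. Could a better choice of cuts remove it? To answer this, we study the best lower bound that *any* $N$ optimality cuts can give when the master problem is solved exactly. We obtain three results.

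- On every instance, $N$ cuts add $O(\sqrt{\ln N})$ to the LP bound (Theorem 1).
- For the class of instances described in the abstract, the number of cuts needed rises from one to a fixed power of the number of schedules, and returns to one, as the density passes a critical value (Theorem 2).
- For the same class at the critical density, cuts generated only at integer schedules need $\exp(\Omega(J/T))$ iterations to reach even half of the LP bound (Theorem 3).

The cause is uncertainty. A fractional schedule spreads each job over many start times and so removes most of the variance of the load. At the critical density, that variance accounts for the entire cost. With deterministic processing times, the same instances need only polynomially many cuts for fixed $T$.

Easy-hard-easy patterns were documented for search problems by Cheeseman et al. (1991) and for project scheduling by Herroelen and De Reyck (1999). Later work on SMRCSP has concentrated on heuristics and sampling (Gu et al., 2022). We know of no earlier proof of a transition for this model.

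Exponential lower bounds are known on specially constructed instances for outer approximation (Hijazi et al., 2014) and for branch-and-bound with general disjunctions (Dadush and Tiwari, 2020; Dey et al., 2023). We borrow from Dey et al. the idea that a leaf containing many integer points must also contain a very fractional point. Counting certificates instead of iterations is likewise an established approach (Basu et al., 2021). Our lower bound differs in that it holds for every job mix in a broad class, at every tolerance, and in a range of densities that we locate. In the other direction, Dey et al. (2026) prove small integrality gaps and quasi-polynomial trees for random two-stage packing programs with polynomially many scenarios. Theorem 1 uses discrepancy theory, which Borst et al. (2022) applied to integrality gaps of random integer programs.

Section 2 gives the model and defines the cut count. Section 3 treats general instances. Section 4 proves the phase transition, and Section 5 concludes.

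## 2 Problem Formulation

We use the following notation.

**Indices and Sets**

- $j=1,\dots,J$: jobs; $t=1,\dots,T$: periods; $k=1,\dots,K$: resource classes
- $\omega\in\Omega$: scenarios, finite in number
- $s=1,\dots,T-p_j^{max}+1$: admissible start times of job $j$

**Parameters**

- $p_j^\omega\ge1$: integer processing time, with maximum $p_j^{max}$
- $r_{jk}^\omega\ge0$: consumption per period
- $R_{tk}^\omega$: capacity; $U_{tk}\ge0$: expansion limit
- $0\le b_{tk}\le B_{tk}$: unit penalties within and beyond the expansion limit
- $c_{js}$: expected cost of starting job $j$ in period $s$

**Formulation**

Let $X$ be the set of binary vectors $x$ with $\sum_s x_{js}=1$ for all $j$, and let $P=\operatorname{conv}X$. The load is the linear function

$$L_{tk}^\omega(x)=\sum_j r_{jk}^\omega\sum_{t-p_j^\omega<s\le t}x_{js}.$$

Solving the second stage gives

$$Q(x,\omega)=\sum_{t,k}\varphi_{tk}\big(L_{tk}^\omega(x)-R_{tk}^\omega\big),\qquad \varphi_{tk}(u)=b_{tk}u^++(B_{tk}-b_{tk})(u-U_{tk})^+ .$$

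Each $\varphi_{tk}$ is convex, nondecreasing and $B_{tk}$-Lipschitz, and $b_{tk}u^+\le\varphi_{tk}(u)\le B_{tk}u^+$. With $f(x)=cx+E\,Q(x,\omega)$, we write

$$z^*=\min_{x\in X}f(x),\qquad z_{LP}=\min_{x\in P}f(x).$$

A *cut* is an affine function $\ell$ with $\ell(x)\le E\,Q(x,\omega)$ on $P$. Every aggregated L-shaped optimality cut is of this kind, and so is the trivial cut $\ell=0$. The *master bound* of cuts $\ell_1,\dots,\ell_N$ is

$$\min_{x\in X}\Big\{cx+\max_{n\le N}\ell_n(x)\Big\}.$$

Let $z(N)$ be the supremum of the master bound over all choices of $N$ cuts. For a tolerance $0<\delta<1$, define

$$N_\delta=\min\big\{N:\ z^*-z(N)\le\delta\max\{1,|z^*|\}\big\}.$$

**Lemma 1.** *The value $z(N)$ is the maximum of $\min_n\min_{x\in\operatorname{conv}X_n}f(x)$ over all covers of $X$ by at most $N$ nonempty subsets $X_n$. In particular, $z(1)=z_{LP}$ and $z(T^J)=z^*$.*

*Proof.* Suppose that $N$ cuts have master bound $\zeta$. The sets $X_n=\{x\in X:cx+\ell_n(x)\ge\zeta\}$ cover $X$, and $f\ge\zeta$ on their convex hulls.

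Conversely, given a cover, let $x^n$ minimize $f$ on $\operatorname{conv}X_n$. By optimality, $EQ$ has a subgradient $g$ at $x^n$ with $(c+g)(x-x^n)\ge0$ on $\operatorname{conv}X_n$. The cut $\ell_n(x)=EQ(x^n,\omega)+g(x-x^n)$ then satisfies $cx+\ell_n(x)\ge f(x^n)$ on $X_n$. □

Thus $z(N)$ also limits branch-and-bound. Consider a tree that branches on arbitrary disjunctions in $x$, adds inequalities in $x$ valid for the schedules of a node, and bounds each node by minimizing $f$ over its relaxation. Its leaves cover $X$, so $N$ leaves prove at most $z(N)$.

## 3 Bounds for General Instances

In this section the start costs and the joint distribution of the data are arbitrary. We regard $L(x)$ as a vector in the Euclidean space with inner product $\langle Z,Z'\rangle=\sum_{t,k}E[Z_{tk}Z'_{tk}]$. Let

$$v^2=\max_{j,\omega}\,p_j^\omega\sum_k(r_{jk}^\omega)^2,\qquad \|B\|^2=\sum_{t,k}B_{tk}^2,$$

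and assume $v>0$.

### 3.1 Rounding a Fractional Schedule

We use the following property of the Gram–Schmidt walk of Bansal et al. (2019), with the constant obtained by Harshaw et al. (2024). For Euclidean vectors $w_1,\dots,w_J$ of norm at most 1, there are random signs $\epsilon_j$ such that

$$E\exp\Big\langle g,\sum_j\epsilon_jw_j\Big\rangle\le e^{\|g\|^2/2}\quad\text{for all }g. \tag{1}$$

Multiplying all signs by one independent fair sign, we may assume $E\epsilon_j=0$. We apply (1) one binary digit at a time, in the manner of Lovász et al. (1986).

**Lemma 2.** *For each $x\in P$ there is a random $\tilde x\in X$ with $E\tilde x=x$ and*

$$E\exp\langle g,L(\tilde x)-L(x)\rangle\le e^{v^2\|g\|^2/2}\quad\text{for all }g. \tag{2}$$

*Proof.* The distributions on $X$ form a compact set, so it suffices to treat points $x$ whose entries are multiples of $2^{-n}$ for some $n$.

Represent $x_j$ as the uniform distribution on a sorted list of $2^n$ start times. Let $\Delta_j$ give weight $2^{-n}$ to each odd entry of the list and $-2^{-n}$ to each even entry. Then $x_j\pm\Delta_j$ is uniform on a list of $2^{n-1}$ start times.

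The weight that $\Delta_j$ gives to an interval is at most $2^{-n}$ in absolute value. For the intervals $(t-p_j^\omega,t]$, $t=1,\dots,T$, these absolute values sum to at most $p_j^\omega$. Hence $\|L(\Delta_j)\|^2\le2^{-n}v^2$.

Replace each $x_j$ by $x_j+\epsilon_j\Delta_j$, with signs from (1), and repeat with $n-1,\dots,1$. Given the past, step $n$ has mean zero and contributes a factor of at most $\exp(2^{-n}v^2\|g\|^2/2)$. Since $\sum_{n\ge1}2^{-n}=1$, (2) follows. □

### 3.2 Growth of the Master Bound

**Theorem 1.** *For every instance of SMRCSP and every $N\ge1$,*

$$z(N)\le z_{LP}+\|B\|\,v\sqrt{2\ln N}.$$

*Proof.* Let $x$ be an optimal LP solution and let $\tilde x$ be given by Lemma 2. In any cover by at most $N$ sets, some $X_n$ contains $\tilde x$ with probability at least $1/N$. Put

$$\bar x=E[\tilde x\mid\tilde x\in X_n]\in\operatorname{conv}X_n,\qquad Z=L(\bar x)-L(x).$$

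By Jensen's inequality and (2), $e^{\langle g,Z\rangle}/N\le e^{v^2\|g\|^2/2}$. Taking $g=Z/v^2$ gives $\|Z\|\le v\sqrt{2\ln N}$.

The support of $\bar x$ lies in that of $x$. Thus $x'=x-\epsilon(\bar x-x)\in P$ for small $\epsilon>0$, and $f(x')\ge f(x)$. Therefore

$$f(\bar x)-z_{LP}\le[f(\bar x)-f(x)]+[f(x')-f(x)]/\epsilon .$$

The start costs cancel on the right. For each $(t,k,\omega)$, one of the two penalty terms is nonpositive and the other is at most $B_{tk}|Z_{tk}^\omega|$. Hence $f(\bar x)-z_{LP}\le\|B\|\|Z\|$, and Lemma 1 completes the proof. □

We show in Section 4.4 that the order $\sqrt{\ln N}$ is attained.

### 3.3 Computational Enhancements

The five enhancements of Keller and Bayraksan (2010) affect either which cuts are generated or how the master problem is solved. None of them can therefore certify more than $z(N)$ with $N$ cuts.

Cuts that exploit integrality one scenario at a time gain little more. Call $\ell=E\ell^\omega$ a *scenario-wise cut* if each $\ell^\omega$ is affine and $\ell^\omega\le Q(\cdot,\omega)$ on $X$, though not necessarily on $P$. The Lagrangian cuts of Zou et al. (2019) are examples.

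**Corollary 1.** *The master bound of $N$ scenario-wise cuts is at most $z(N)+\|B\|v\sqrt{TK}$.*

*Proof.* Fix $\omega$ and $x\in P$, and apply Lemma 2 to the instance whose only scenario is $\omega$. The space has dimension $TK$, so (2) gives $E\|L(\tilde x)-L(x)\|^2\le TKv^2$. Averaging over $\tilde x$,

$$\ell^\omega(x)=E\,\ell^\omega(\tilde x)\le E\,Q(\tilde x,\omega)\le Q(x,\omega)+\|B\|v\sqrt{TK}.$$

Hence $\ell-\|B\|v\sqrt{TK}$ is a cut. □

## 4 Resource Density and Instance Difficulty

### 4.1 The Critical Density

We now make four assumptions.

- **(A1)** There are $I$ job types. A job of type $i$ has a given processing time distribution on $\{1,\dots,m\}$ and deterministic consumptions $r_{ik}\in[0,r]$, with $\max_kr_{ik}\ge1$. Processing times are independent. Type $i$ has $J_i\ge\nu J$ jobs, where $\nu>0$.
- **(A2)** Type 1 has a nonconstant processing time, and $r_{1k}\ge1$ for all $k$.
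- **(A3)** Start costs are zero, and $1\le b_{tk}\le B_{tk}\le\bar B$.
- **(A4)** In every period and scenario, the capacity of class $k$ is $R_k=\beta_kW_k/(\rho T)$. Here $W_k=\sum_jr_{jk}Ep_j$ is the expected total demand, and the $\beta_k$ are fixed with $\min_k\beta_k=1$.

The density of class $k$ is $W_k/(TR_k)$, so $\rho$ is the largest class density. Keller and Bayraksan estimate $W_k$ by a product of averages, and their definition of the class density is otherwise the same.

Throughout, $\kappa$ and $C$ denote small and large positive constants, which may change from line to line. They depend only on the types, $K$, $\nu$, $\bar B$ and the $\beta_k$. In particular, they do not depend on $J$, $T$, $\rho$ or $\delta$.

The *critical density* $\rho_c$ is the largest $\rho$ for which some $x\in P$ has $EL_{tk}(x)\le R_k$ for all $t$ and $k$. It is found by a linear program without scenarios. It satisfies

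$$1-\frac{m-1}{T}\le\rho_c\le1. \tag{3}$$

The upper bound holds because $\sum_tEL_{tk}(x)=W_k$. For the lower bound, spread each job uniformly over its start times, which gives $EL_{tk}\le W_k/(T-m+1)$.

Let $R_k^c$ be the capacity at $\rho_c$. We measure the distance from criticality by

$$\eta=1-\rho_c/\rho,\qquad\text{so that}\qquad R_k=(1-\eta)R_k^c .$$

**Theorem 2.** *Assume (A1)–(A4). There are constants $\kappa,C>0$, and for each $\delta\in(0,1)$ a number $n_0$, such that the following hold whenever $T\ge n_0$ and $J\ge n_0T$.*

*(i) If $\eta\le-C\sqrt{T/J}\,\ln(J/\delta)$, then $N_\delta=1$.*

*(ii) If $|\eta|\le\kappa(1-\delta)\sqrt{T/J}$, then $T^{\kappa(1-\delta)^2J}\le N_\delta\le T^J$.*

*(iii) If $\eta\ge(C/\delta)\sqrt{T/J}$, then $N_\delta=1$.*

Section 4.2 bounds $z^*$ from below. Section 4.3 bounds $z(N)$ from above and completes the proof. In both we assume $J\ge T\ge C$. By (3),

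$$\kappa J/T\le R_k^c\le CJ/T. \tag{4}$$

Fix $x^\circ\in P$ with $EL_{tk}(x^\circ)\le R_k^c$ for all $t,k$. By averaging, we may take $x_j^\circ$ to depend only on the type of $j$. If job $j$ has $r_{jk}\ge1$, then $\nu Jx_{js}^\circ\le EL_{sk}(x^\circ)$. Hence

$$x_{js}^\circ\le C/T\quad\text{for all }j,s. \tag{5}$$

### 4.2 The Cost of Uncertainty

A schedule might try to place the uncertain ends of its jobs in periods with spare capacity. We show that this is impossible on a long horizon.

**Resource Prices:** By the definition of $\rho_c$ and the minimax theorem, there are $\lambda_{tk}\ge0$ with

$$\sum_{t,k}\lambda_{tk}R_k^c=J=\min_{x\in P}\sum_{t,k}\lambda_{tk}EL_{tk}(x). \tag{6}$$

Let $p$ be the processing time of type 1, with smallest value $a$ and largest value $d>a$. Put

$$\gamma=\min\{\Pr(p=a),\Pr(p=d)\},\qquad \mu_t=\sum_k\lambda_{tk}r_{1k}.$$

A type 1 job started at $s$ may or may not be running in the periods $s+a,\dots,s+d-1$. We call $s$ *$\varepsilon$-exposed* if $\mu_t\ge\varepsilon$ in at least one of these periods.

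**Lemma 3.** *We have $\lambda_{tk}\le C$ for all $t,k$. Moreover, there is a constant $\varepsilon>0$ such that all but at most $C$ start times of type 1 are $\varepsilon$-exposed.*

*Proof.* The price of starting a type $i$ job at $s$ is

$$\pi_i(s)=\sum_k\sum_{t\ge s}\lambda_{tk}r_{ik}\Pr(p_i>t-s).$$

With $w_i=\min_s\pi_i(s)$, equation (6) says that $\sum_iJ_iw_i=J$. Since $W_k\le TR_k^c$,

$$\sum_iJ_i\sum_s\pi_i(s)\le\sum_{t,k}\lambda_{tk}W_k\le TJ.$$

Each type has at least $T-m+1$ start times. Subtracting the minimum prices, we find that the reduced costs $g(s)=\pi_1(s)-w_1\ge0$ satisfy

$$\sum_sg(s)\le m/\nu. \tag{7}$$

As $w_1\le1/\nu$, it follows that $\pi_1(s)\le(m+1)/\nu$. Each $\mu_t$ appears in some $\pi_1(s)$ with coefficient at least $\gamma$. Thus $\lambda_{tk}\le\mu_t\le C$. The same observation, with (4) and (6), gives

$$Tw_1+m/\nu\ge\sum_s\pi_1(s)\ge\gamma\sum_{t,k}\lambda_{tk}\ge\kappa T.$$

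Hence, for $T\ge C$, we have $w_1\ge w$ for a constant $w>0$.

Set $\varepsilon=w\gamma^{d-1}/(2d^2)$. Call $s$ *regular* if $s,\dots,s+d^2$ are all admissible and have $g\le\varepsilon$. By (7), at most $C$ start times are not regular. We show that a regular $s$ is exposed.

Suppose it is not. For $n=1,\dots,d$, let

$$V_n=\{s+na,\dots,s+nd-1\},\qquad h_n=\max_{t\in V_n}\mu_t,$$

so that $h_1<\varepsilon$. The definition of $\pi_1$ gives the identity

$$\pi_1(t)-\pi_1(t+1)=\mu_t-E\mu_{t+p}.$$

For $n<d$ and $t\in V_n$, regularity therefore yields $E\mu_{t+p}\le h_n+\varepsilon$. Both $\mu_{t+a}$ and $\mu_{t+d}$ are then at most $(h_n+\varepsilon)/\gamma$.

The interval $V_n$ has at least $d-a$ elements, so $V_{n+1}=(V_n+a)\cup(V_n+d)$. By induction, $h_n\le n\varepsilon/\gamma^{n-1}$. Finally, $V_d$ contains the $d$ consecutive periods beginning at $s+da$, so

$$w\le\pi_1(s+da)\le d\,h_d\le w/2 .$$

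This is a contradiction. □

**Lower Bounds:** We need a standard moment inequality. Let $Y$ be a sum of independent centered variables bounded by $M$ in absolute value, with variance $\sigma^2$. Then $EY^4\le3\sigma^4+M^2\sigma^2$, and Hölder's inequality gives

$$E|Y|\ge\frac{\sigma^2}{\sqrt{3\sigma^2+M^2}}. \tag{8}$$

**Lemma 4.** *There are constants $\kappa_1,\kappa_2>0$ such that $z^*\ge\kappa_1\big(\eta J+\kappa_2\sqrt{JT}\big)$ for $-1\le\eta<1$. If $\eta=0$, then $z_{LP}\ge\kappa\sqrt J$.*

*Proof.* Let $x\in P$. Suppose first that at least half of the type 1 mass of $x$ lies on start times that are not exposed. By Lemma 3, some period has mean load at least $\kappa J$, while its capacity is at most $CJ/T$. Then $f(x)\ge\kappa J$, which is enough for both claims. We may therefore assume that at least half of that mass is exposed.

Put $u_{tk}=L_{tk}(x)-R_k$ and $D(x)=\sum_{t,k}\lambda_{tk}E|u_{tk}|$. Using $2u^+=u+|u|$, the bound $\lambda_{tk}\le C$ and (6), we obtain

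$$f(x)\ge\kappa\sum_{t,k}\lambda_{tk}\big(Eu_{tk}+E|u_{tk}|\big)\ge\kappa\big(\eta J+D(x)\big). \tag{9}$$

Now let $x\in X$ and $\sigma_{tk}^2=\operatorname{var}L_{tk}(x)$. Each type 1 job with an exposed start contributes at least $\gamma^2\varepsilon$ to $\sum\lambda_{tk}\sigma_{tk}^2$. This sum is therefore at least $\kappa J$. We claim that

$$E|u_{tk}|\ge\kappa\,\sigma_{tk}^2\sqrt{T/J}. \tag{10}$$

Note that $\sigma_{tk}^2\le rEL_{tk}$. If $EL_{tk}>2R_k$, then $E|u_{tk}|\ge EL_{tk}/2\ge\sigma_{tk}^2/(2r)$, and (10) holds because $T\le J$. Otherwise $\sigma_{tk}^2\le CJ/T$, and (10) follows from (8) and $E|u|\ge\frac12E|u-Eu|$.

Thus $D(x)\ge\kappa_2\sqrt{JT}$. Together with (9) and $f\ge0$, this proves the first claim.

For the second claim, take an optimal LP solution $x$. By convexity, we may assume that $x_j$ is the same for all type 1 jobs. For such a job, let

$$y_t=\sum_{s:\ s+a\le t<s+d}x_{js}.$$

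Its load on $(t,k)$ is a constant plus $r_{1k}Y_j$, where $Y_j\in[0,y_t]$. The variable $Y_j$ equals $0$ when $p_j=a$ and equals $y_t$ when $p_j=d$, so $\operatorname{var}Y_j\ge\gamma^2y_t^2$.

Averaging out the other types can only decrease $E|u_{tk}-Eu_{tk}|$. Inequality (8) with $M=y_t$ then gives $E|u_{tk}|\ge\kappa\sqrt J\,r_{1k}y_t$. Hence

$$D(x)\ge\kappa\sqrt J\sum_t\mu_ty_t\ge\kappa\sqrt J\,\varepsilon/2,$$

and (9) finishes the proof. □

### 4.3 The Number of Cuts

The next lemma shows that a cover with few sets cannot detect the cost found in Lemma 4.

**Lemma 5.** *For all $\eta<1$ and $N\ge1$,*

$$z(N)\le C\left(\eta^+J+T+\sqrt{\frac{T(J+\ln N)}{\ln T}}\right).$$

*Proof.* For each type $i$, take a job $j$ of that type and round the numbers $J_ix_{js}^\circ$ up or down to integers $n_{is}$ with sum $J_i$. Put $q_{is}=n_{is}/J_i$. By (5) and $J\ge T$, we have $q_{is}\le C/T$.

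Let $X^\circ$ be the set of schedules that start exactly $n_{is}$ jobs of type $i$ at each $s$. Every point of $\operatorname{conv}X^\circ$ has mean loads at most $R_k^c+Imr$.

Let $H$ denote entropy. There are at most $2^{J_i+T}$ possible count vectors for type $i$. The usual estimate for a type class (Cover and Thomas, 2006, Section 11.1) therefore gives

$$\ln|X^\circ|\ge\sum_iJ_iH(q_i)-(J+IT)\ln2 .$$

In any cover by at most $N$ sets, some $X_n$ contains a fraction at least $1/N$ of $X^\circ$. Let $\bar x$ be the average of the points of $X_n\cap X^\circ$. By subadditivity of entropy,

$$\sum_jH(\bar x_j)\ge\ln|X^\circ|-\ln N.$$

The vectors $\bar x_j$ of type $i$ average to $q_i$. Writing $i(j)$ for the type of $j$ and KL for relative entropy, we get

$$\sum_j\mathrm{KL}(\bar x_j\,\|\,q_{i(j)})=\sum_iJ_iH(q_i)-\sum_jH(\bar x_j)\le\ln N+CJ .$$

Let $M_j=\max_s\bar x_{js}$. Merging all start times other than a maximizing one does not increase relative entropy, so

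$$\mathrm{KL}(\bar x_j\,\|\,q_{i(j)})\ge M_j\ln(T/C)-\ln2.$$

For large $T$, it follows that

$$\sum_jM_j\le C\,\frac{J+\ln N}{\ln T}. \tag{11}$$

Under $\bar x$, the load of job $j$ on a class is at most $rmM_j$ in each period and at most $rm$ in total. By independence,

$$\sum_{t,k}\operatorname{var}L_{tk}(\bar x)\le Kr^2m^2\sum_jM_j.$$

By the Cauchy–Schwarz inequality,

$$f(\bar x)\le\bar B\sum_{t,k}\Big[\big(EL_{tk}(\bar x)-R_k\big)^++\sqrt{\operatorname{var}L_{tk}(\bar x)}\Big]\le C\Big(\eta^+J+T+\sqrt{T\textstyle\sum_jM_j}\Big).$$

Since $\bar x\in\operatorname{conv}X_n$, the result follows from (11) and Lemma 1. □

*Proof of Theorem 2.* (i) Draw the start time of each job $j$ independently from $x_j^\circ$. Over this draw and the scenario, $L_{tk}$ is a sum of independent variables in $[0,r]$. Its mean is at most $R_k^c$ and its variance is at most $rR_k^c$.

Let $\tau=\sqrt{T/J}/r$. From $e^u\le1+u+u^2$ for $|u|\le1$, we get

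$$Ee^{\tau(L_{tk}-EL_{tk})}\le e^{\tau^2rR_k^c}\le C.$$

Since $u^+\le e^{\tau u}/\tau$ and $R_k-EL_{tk}\ge|\eta|R_k^c$,

$$z^*\le C\sqrt{JT}\exp\big(-\kappa|\eta|\sqrt{J/T}\big).$$

Under the hypothesis of (i), this is at most $\delta$. As $z(1)=z_{LP}\ge0$, one cut suffices.

(ii) For small $\kappa$ and large $n_0$, Lemma 4 gives $z^*\ge\kappa_3\sqrt{JT}\ge1$, where $\kappa_3=\kappa_1\kappa_2/2$. Thus $N=N_\delta$ satisfies

$$z(N)\ge(1-\delta)\kappa_3\sqrt{JT}.$$

The first two terms in Lemma 5 contribute at most half of this amount, again for small $\kappa$ and large $n_0$. Therefore

$$J+\ln N\ge\kappa_4(1-\delta)^2J\ln T$$

for a constant $\kappa_4>0$. Once $\kappa_4(1-\delta)^2\ln T\ge2$, we obtain $\ln N\ge\frac12\kappa_4(1-\delta)^2J\ln T$. The upper bound is in Lemma 1.

(iii) Draw the start times independently from an optimal LP solution. The mean loads are unchanged, and the variances sum to at most $r\sum_kW_k\le CJ$. By Jensen's inequality, the penalty evaluated at the mean loads is at most $z_{LP}$. The Lipschitz property and the Cauchy–Schwarz inequality now give

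$$z^*\le z_{LP}+C\sqrt{JT}, \tag{12}$$

at any density. Lemma 4 gives $z^*\ge\kappa_1\eta J$. Under the hypothesis of (iii), we conclude that $z^*-z_{LP}\le\delta z^*$. □

The lower bound in (ii) survives two changes, after adjusting $\kappa$ and $n_0$. First, it holds for scenario-wise cuts, since Corollary 1 adds only $CT$ to the bound in Lemma 5. Second, it holds with arbitrary job-specific start costs in $[0,\kappa(1-\delta)\sqrt{T/J}]$. Such costs do not decrease $z^*$, and they add at most $\kappa(1-\delta)\sqrt{JT}$ to $z(N)$. After rescaling, this covers tardiness and any other nonnegative start costs when the penalties are sufficiently large.

### 4.4 Further Analysis

**LP Warm-Starting:** Without a warm start, the L-shaped method generates cuts only at schedules $\hat x\in X$. Let $\hat u_{tk}=L_{tk}(\hat x)-R_k$, and let $\alpha_{tk}\in[0,B_{tk}]$ be the left derivative of $\varphi_{tk}$ at $\hat u_{tk}$. The dual solution used by Keller and Bayraksan gives the cut

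$$\ell(x)=\sum_{t,k}E\Big[\varphi_{tk}(\hat u_{tk})+\alpha_{tk}\big(L_{tk}(x)-L_{tk}(\hat x)\big)\Big]. \tag{13}$$

We call these cuts, together with the trivial cut, *cold*.

**Theorem 3.** *Assume (A1)–(A4), $\rho=\rho_c$ and $J\ge T\ge C$. Then*

$$\kappa\sqrt{JT}\le z^*\le C\sqrt{JT},\qquad \kappa\sqrt J\le z_{LP}\le C\sqrt J .$$

*The master bound of any $N$ cold cuts is at most $C\big(\sqrt{J/T}+\sqrt{T\ln N}\big)$. In particular, at least $e^{\kappa J/T}$ cold cuts are needed to reach $z_{LP}/2$.*

*Proof.* By (5), each job contributes at most $C/T$ to $L_{tk}(x^\circ)$. Hence $\operatorname{var}L_{tk}(x^\circ)\le CJ/T^2$ and $z_{LP}\le f(x^\circ)\le C\sqrt J$. The other three estimates follow from Lemma 4 and (12).

Consider a cut (13). By convexity, $\varphi_{tk}(\hat u_{tk})-\alpha_{tk}\hat u_{tk}\le\varphi_{tk}(0)=0$. Since $EL_{tk}(x^\circ)\le R_k$,

$$\ell(x^\circ)\le\sum_{t,k}E\big[\alpha_{tk}(L_{tk}(x^\circ)-R_k)\big]\le\sum_{t,k}\operatorname{cov}\big(\alpha_{tk},L_{tk}(x^\circ)\big).$$

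Let $n_t$ be the number of jobs that $\hat x$ starts in $(t-m,t]$. The variable $\alpha_{tk}$ depends only on these jobs, so the covariance is at most $C\sqrt{n_t}/T$. As $\sum_tn_t\le mJ$, we get $\ell(x^\circ)\le C\sqrt{J/T}$.

Now round $x^\circ$ by Lemma 2. For each cut,

$$\ell(\tilde x)-\ell(x^\circ)=\langle\alpha,L(\tilde x)-L(x^\circ)\rangle,\qquad \|\alpha\|\le\|B\|\le C\sqrt T.$$

By (2), the expected maximum of $N$ such differences is at most $\|B\|v\sqrt{2\ln N}$. Some schedule does at least as well as the expectation, which gives the stated bound. The last claim follows because $C\sqrt{J/T}\le z_{LP}/4$ for large $T$. □

At $N=T^J$, Theorem 3 gives $z(N)-z_{LP}\ge\kappa\sqrt{T\ln N/\ln T}$. Theorem 1 is therefore tight on these instances up to a factor $O(\sqrt{\ln T})$, which is a constant for fixed $T$.

**Location of the Peak:** For a single job type, $\rho_c$ has a closed form. Let $\xi_n$ be the probability that $n$ is a partial sum of independent copies of $p$, with $\xi_0=1$. Let $S=T-d+1$ and $\Xi=\sum_{n<S}\xi_n$. Then

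$$\rho_c=\Xi\,Ep/T .$$

To see this, use the renewal identity $\sum_{n\le t}\xi_n\Pr(p>t-n)=1$. Under the start distribution $x_s=\xi_{s-1}/\Xi$, a job occupies each period with probability at most $1/\Xi$. Conversely, weight period $t\le S$ by $\xi_{S-t}$. Every start time then has expected weight 1, so under any start distribution some period is occupied with probability at least $1/\Xi$.

For example, if $p$ is uniform on $\{1,2\}$, then $\rho_c=1-2/(3T)+O(2^{-T})$. By Theorem 2(iii), a density of exactly 1 is then on the easy side for large $T$ and $J\ge CT^3/\delta^2$.

**Deterministic Processing Times:** Group the schedules by the number of jobs of each type started in each period. There are at most $(J+1)^{IT}$ groups. If all processing times are deterministic, $f$ is constant on the convex hull of each group. By Lemma 1, $(J+1)^{IT}$ cuts then prove optimality at every density. The exponential growth in $J$ is thus caused by uncertainty.

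With random processing times, $f$ is still constant on each group, though not on its convex hull. An algorithm that works with these counts needs to compare only $(J+1)^{IT}$ schedules. Theorem 2 is therefore a statement about the decomposition. It does not apply to pruning by symmetry or dominance, or to inequalities derived from integrality jointly across scenarios.

## 5 Conclusions

Under (A1)–(A4), with $T$ and $J/T$ large, the easy-hard-easy pattern in SMRCSP cannot be removed by any choice of optimality cuts. Our constants are not optimized. The test problems of Keller and Bayraksan have tardiness costs, at most 80 jobs, and processing times comparable to the horizon, so they lie outside the range of Theorem 2. The theorem establishes a mechanism for the observed pattern and does not predict their solution times.

For the instances covered, the analysis gives the following insights.

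- The hard density can be found in advance from a linear program in the mean loads. It is the largest class density, not the average, that must be near 1.
- At the critical density the LP relaxation underestimates the optimum by a factor of order $\sqrt T$, because fractional start times diversify the risk of each job.
- Changing capacity by a relative amount of order $\sqrt{T/J}$, times a logarithmic factor for an increase, reduces the number of cuts needed at a fixed tolerance from $T^{\Theta(J)}$ to one.
- LP warm-starting supplies a bound that cold cuts need $\exp(\Omega(J/T))$ iterations to match.
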